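# The Shape and Number of Moves in Markov Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the moves used to sample from a discrete exponential family given its sufficient statistic. Suppose the statistic has finite fibers and fixed rank $d$, takes different values on different cells, and has largest $d\times d$ minor $D$. Then a primitive move changes $O(\sqrt D)$ cells, its $j$th largest entry is $O(D/j^2)$, and there are $\exp O(\sqrt D)$ such moves. These orders are best possible. For logistic regression with $J$ responses and one covariate in $\{1,\dots,n\}$, moves of degree $O(J^2n)$ suffice. With two covariates and fixed $J\ge3$, degree of order at least $n^J$ is needed.

**1. Introduction.** Suppose a binary response is recorded along with a covariate taking the values $1,\dots,n$. An exact test of the logistic model fixes the number of subjects at each level, the number of successes, and the sum of the levels of the successes. Diaconis and Sturmfels (1998) sample such data sets by a random walk whose steps are identities like

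$$1+5+5=3+4+4 .$$

Here successes at levels $1,5,5$ become failures, and failures at levels $3,4,4$ become successes. To connect every conditional sample space, one needs each identity which has equally many terms on both sides and contains no shorter identity of this kind. Table 1 gives the counts they report.

Table 1. Number of moves for binary logistic regression with $n$ levels

| $n$ | 3 | 4 | 5 | 6 | 7 | 12 |
|---|---|---|---|---|---|---|
| moves | 1 | 5 | 16 | 51 | 127 | 8,569 |

Their general theory bounds the degree of a move. We ask how that degree can be spread over the cells, and how many moves there can be. We also ask what happens with more than two responses, where they found no simple description of the moves.

For the general setting, let $\mathcal X$ be a finite set of cells. Let $T:\mathcal X\to\mathbb Z^d$ have values which span $\mathbb R^d$ and lie in an open half-space. A *fiber* is the set of tables $g:\mathcal X\to\mathbb N$ with a given value of $\sum g(x)T(x)$. A *move* is a function $f=f^+-f^-:\mathcal X\to\mathbb Z$ with $\sum f(x)T(x)=0$. Its *degree* is the larger of $\sum f^+(x)$ and $\sum f^-(x)$. Moves are counted up to sign, and a *Markov basis* is a set of moves connecting every fiber.

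A nonzero move $f$ is *primitive* if the only moves $h$ with $h^+\le f^+$ and $h^-\le f^-$ are $0$ and $f$. The primitive moves form the Graver basis, which contains every minimal Markov basis and every reduced Gröbner basis.

Let $D$ be the largest absolute determinant of $d$ values of $T$. List the absolute values of the entries of a primitive move as $\mu_1\ge\mu_2\ge\cdots$. The known degree bound is

$$\mu_1+\mu_2+\mu_3+\cdots\le\gamma_d D, \tag{1.1}$$

with $\gamma_d$ depending only on $d$. Our main result is that, if $T$ is one-to-one, then with a larger constant

$$\mu_1+2\mu_2+3\mu_3+\cdots\le\gamma_d D, \tag{1.2}$$

$$\#\{\text{primitive moves}\}\le\exp(\gamma_d\sqrt D). \tag{1.3}$$

By (1.2), a primitive move changes $O(\sqrt D)$ cells. From (1.1) one gets only $O(D)$ cells and $\exp O(D)$ moves. Both new bounds have the same source: after the cells are suitably numbered and a few subjects are set aside, a primitive move becomes a partition of an integer of size $O(D)$.

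Section 2 sets up the lattice geometry and reviews earlier work. Section 3 proves (1.2) and (1.3). Section 4 shows that they are sharp, apart from the constants, on every rectangular grid of covariates. Thus binary logistic regression on a grid of fixed dimension and large volume $M$ needs $\exp\Theta(\sqrt M)$ moves.

Section 5 treats a fixed number $J\ge 3$ of responses. With one covariate in $\{1,\dots,n\}$, a minimal Markov basis has degree $\Theta(n)$ and $\exp\Theta(\sqrt n)$ elements, as in the binary case. This holds although Gröbner bases can need degree of order $n^{J-1}$. With two covariates, each ranging over $\{-n,\dots,n\}$, every Markov basis has degree of order at least $n^J$.

The constants $\gamma_d$ are large, and we do not determine their best values. All results concern bases which connect every fiber. A particular data set may need far fewer moves.

**2. Sequences and Lattices.**

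**A. Moves as sequences.** A *sequence* $S$ is a finite list of integer vectors, called its terms. Repetitions are allowed and order is ignored. Write $|S|$ for the number of terms and $\sigma(S)$ for their sum.

Call $S$ *zero-free* if no nonempty subsequence sums to zero. Call a nonempty $S$ *primitive* if $\sigma(S)=0$ and every proper subsequence is zero-free. Appending $-\sigma(S)$ to a nonempty zero-free sequence makes it primitive.

A move $f$ gives a sequence $S_f$ with $|f(x)|$ copies of $\operatorname{sign}(f(x))\,T(x)$ for each cell $x$. The move is primitive exactly when the sequence is. If $T$ is one-to-one, the vectors $\pm T(x)$ are all different, so $S_f$ determines $f$.

Let $L(S)$ be the group generated by $S$, and call its rank $r$ the rank of $S$. Let $B(S)$ be the convex hull of the terms and their negatives. This is the unit ball of a norm $\|\cdot\|_S$ on the span of $S$.

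Let $\Delta(S)$ be the largest absolute determinant of $r$ terms, computed in a basis of $L(S)$. Terms attaining it form a *maximal basis*. They generate a subgroup of index $\Delta(S)$ in $L(S)$. The empty sequence has $\Delta=1$.

LEMMA 2.1. Let $S$ have rank $r$, and let $S'$ be a subsequence.

(a) In a maximal basis, every term has coordinates in $[-1,1]$. At most $3^r\Delta(S)$ points of $L(S)$ have such coordinates.

(b) $\Delta(S')\le\Delta(S)$. If $S'$ has rank $r$, then $\Delta(S')\,[L(S):L(S')]\le\Delta(S)$.

(c) Let $\ell$ be a linear form with $\max_S|\ell|=1$. If $S'$ has rank $r$ and $|\ell|\le u$ on $S'$, then $\Delta(S')\le ru\,\Delta(S)$.

PROOF: The first claim in (a) is Cramer's rule. Each of the $\Delta(S)$ cosets of the group generated by the basis has at most $3^r$ points in the cube.

For (b), extend a maximal basis $b_1,\dots,b_e$ of $S'$ to independent terms $b_1,\dots,b_r$ of $S$. These generate a subgroup of index $\Delta(S')$ in $L(S')+\sum_{i>e}\mathbb Zb_i$, and of index at most $\Delta(S)$ in $L(S)$.

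For (c), let $b_1,\dots,b_r$ be a maximal basis of $S'$, with absolute determinant $\delta\ge\Delta(S')$ in $L(S)$. A term with $|\ell|=1$ has coordinates of size at most $\Delta(S)/\delta$ in this basis. Applying $\ell$ gives $1\le ru\Delta(S)/\delta$. □

**B. Halving a primitive sequence.** From here through Section 3B, $S$ is a primitive sequence of nonzero vectors in $\mathbb Z^d$ with $\Delta(S)\le D$. The letter $C$ denotes constants depending only on $d$.

We use the Steinitz lemma of Grinberg and Sevast'yanov (1980). It says that vectors of norm at most $1$ in a $k$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $k$.

LEMMA 2.2. (a) $|S|\le(2d+1)^dD$.

(b) For each nonempty subsequence $S'$ there is a subsequence $E$ of $S\setminus S'$, possibly empty, with

$$\sigma(E)\in L(S')\qquad\text{and}\qquad\|\sigma(E)+\tfrac12\sigma(S')\|_{S'}\le CD/\Delta(S').$$

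PROOF: At first allow $S'$ to be empty. A *block* is a minimal nonempty subsequence of $S\setminus S'$ with sum in $L(S')$. Since $\sigma(S)=0$, all of $S\setminus S'$ splits into blocks.

Extend a maximal basis $b_1,\dots,b_e$ of $S'$ by terms of $S$ to a basis $b_1,\dots,b_r$ of the span of $S$. Choose the extension to maximize the absolute determinant $\delta$ in $L(S)$. In this basis each term has its first $e$ coordinates bounded by $D/\delta$, and its other coordinates bounded by $1$.

Order a block so that the last $r-e$ coordinates of its partial sums lie in $[-d,d]$. By minimality, its nonempty partial sums are distinct modulo $L(S')$. The group $L(S')+\sum_{i>e}\mathbb Zb_i$ has $\delta/\Delta(S')$ cosets in $L(S)$. Each coset contains at most $(2d+1)^d$ classes modulo $L(S')$ whose last coordinates lie in $[-d,d]$. Hence a block has at most $(2d+1)^d\delta/\Delta(S')$ terms. Taking $S'$ empty proves (a).

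For (b), it follows that the block sums $\beta_1,\dots,\beta_m$ satisfy

$$\|\beta_i\|_{S'}\le d(2d+1)^dD/\Delta(S').$$

A vertex of the polytope $\{t\in[0,1]^m:\sum t_i\beta_i=\frac12\sum\beta_i\}$ has at most $d$ fractional coordinates. Let $E$ consist of the blocks with $t_i=1$ at such a vertex. Since $\sum\beta_i=-\sigma(S')$, this $E$ has the stated properties. □

**C. Lifts.** Arithmetic structure among the terms will be recorded in extra coordinates. Write $\psi$ for the projection $\mathbb R^d\times\mathbb R^q\to\mathbb R^d$, where $q\ge0$. A sequence $W$ in $\mathbb Z^d\times\mathbb Z^q$ is a *lift* if $\psi(W)$ is a subsequence of $S$ and

$$0\text{ is the only integer point of }B(W)\text{ in the kernel of }\psi. \tag{2.1}$$

Thus $S$ is a lift, and so is any subsequence of a lift. Put $R=d+11$.

LEMMA 2.3. Let $W$ be a nonempty lift of rank $r\le R$. There is a point $z\in L(W)$ with

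$$\|z-\tfrac12\sigma(W)\|_W\le CD/\Delta(W)$$

which is not the sum of a nonempty proper subsequence of $W$.

PROOF: Let $S'=\psi(W)$ have rank $e$. Then $N=L(W)\cap\ker\psi$ has rank $h=r-e$. Normalize volumes in the three spans by the lattices $L(W)$, $L(S')$ and $N$.

The body $B(W)$ has volume at least $2^r\Delta(W)/r!$. Its projection $B(S')$ has volume at most $2^e\Delta(S')$, by Lemma 2.1(a). Among parallel sections of a symmetric convex body, the central one is largest. Therefore

$$\operatorname{vol}(B(W)\cap\ker\psi)\ge2^h/\rho,\qquad\text{where }\rho=r!\,\Delta(S')/\Delta(W).$$

By Minkowski's second theorem, the successive minima of $N$ in the norm $\|\cdot\|_W$ have product at most $\rho$. By (2.1), each is at least $1$. Thus $\rho\ge1$, each minimum is at most $\rho$, and every point in the span of $N$ is within $h\rho$ of $N$. (If $h=0$, then $\Delta(W)=\Delta(S')$ and these conclusions are clear.)

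Take $E$ from Lemma 2.2. Since $\psi(B(W))=B(S')$, there is a real point $y$ in the span of $W$ with

$$\psi(y)=-\sigma(E),\qquad\|y-\tfrac12\sigma(W)\|_W\le CD/\Delta(S').$$

The points of $L(W)$ above $-\sigma(E)$ form a coset of $N$, so one of them, $z$, is within $h\rho$ of $y$. Both errors are at most $CD/\Delta(W)$, because $\rho\ge1$ and $\Delta(S')\le D$.

Suppose a nonempty proper subsequence of $W$ had sum $z$. Its projection, together with $E$, would be a nonempty proper subsequence of $S$ with sum zero. This is impossible. □

**D. Literature review for zero sums and degree bounds.** The bound (1.1) appears for reduced Gröbner bases as Theorem 3.7(b) of Diaconis and Sturmfels (1998), and comes from Diaconis, Graham and Sturmfels (1996). Lemma 2.2 is the usual Steinitz argument, as in Eisenbrand and Weismantel (2020), carried out in a quotient group. Girard and Plagne (2026) and Kuhlmann, Oertel and Wengiel (2026) are recent studies of the length of primitive sequences.

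Square-root bounds are familiar in finite groups and in rank one. Olson (1975) showed that a zero-free set in an abelian group of order $D$ has at most $3\sqrt D$ elements. Conlon, Fox and Pham (2021) showed that two subsets of $\{1,\dots,n\}$ of equal size, with no common nonzero subset sum, have size $O(\sqrt n)$. Rank one bounds on supports and multiplicities, with logarithmic factors, underlie the knapsack algorithms of Chen, Lian, Mao and Zhang (2024), Bringmann (2024) and Jin (2024).

Nguyen and Vu (2009) turn a zero-free sequence modulo a prime into a partition, after a dilation and the removal of some terms. They use this to count such sequences with bounded multiplicities. Their theorem is the model for Proposition 3.3. We know of no earlier form of (1.2) or (1.3) for general $d$.

The closest methods are the structure theorems for subset sums of Szemerédi and Vu (2006) and Conlon, Fox and Pham (2023). We take from the latter the idea of discarding terms until a higher-dimensional structure becomes stable. Pham and Zakharov (2024) combine that theorem with convex geometry. Our argument replaces the structure theorem by a local limit estimate in the manner of Alon and Freiman (1988).

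On the statistical side, Hara, Aoki and Takemura (2011) tabulate Markov bases for logistic regression. Hara, Takemura and Yoshida (2010) show that simple moves suffice for a binary response and one or two equally spaced covariates, provided every covariate value is observed. Santos and Sturmfels (2003) prove that, for a fixed set of covariate values, the degree stays bounded as the number of responses grows. Section 5 studies growth in the number of levels.

**3. The Main Bounds.**

**A. Stable sequences.** In Sections 3A and 3B, assume that $D$ is sufficiently large in terms of $d$. Put

$$s=D^{1/4},\qquad\eta=D^{-1/10}.$$

DEFINITION. A nonempty lift $W$ of rank $r$ is *stable* if every $W'$ obtained by deleting at most $s$ terms has these two properties.

(3.1) $W'$ has rank $r$, and $\Delta(W')>\Delta(W)/2$.

(3.2) If a real linear form $\xi$ is within $\eta$ of an integer $k(x)$ at every term $x$ of $W'$, then $k$ agrees on $W'$ with a linear form.

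LEMMA 3.1. Let $W$ be a nonempty lift of rank $r\le R$ which is not stable. After at most $s$ terms are deleted, the remaining terms of $\psi(W)$ have a lift $W^*$ of one of these kinds:

(a) $W^*$ has rank less than $r$, and $\Delta(W^*)\le\Delta(W)$;

(b) $W^*$ has rank $r$, and $\Delta(W^*)\le\Delta(W)/2$;

(c) $W^*$ has rank $r+1$, and $\Delta(W^*)\le D^{-1/11}\Delta(W)$.

PROOF: If (3.1) fails for some $W'$, take $W^*=W'$. Otherwise choose $W'$ and $\xi$ for which (3.2) fails, and let $W^*$ have terms $(x,k(x))$ for $x\in W'$. Its rank is $r+1$, since $k$ is not linear.

Compute the determinant of $r+1$ terms in $L(W)\times\mathbb Z$. Subtracting $\xi$ from the last row leaves entries of size at most $\eta$. Expansion along that row gives

$$\Delta(W^*)\le(r+1)\eta\,\Delta(W)\le D^{-1/11}\Delta(W).$$

To check (2.1), let $(y,m)$ be an integer point of $B(W^*)$ with $\psi(y)=0$. Then $y\in B(W)$, so $y=0$. Also $|m-\xi(y)|\le\eta$, so $m=0$. □

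LEMMA 3.2. Let $W$ be a stable lift of rank $r\le R$ with $\Delta(W)\le D$. Suppose $z\in L(W)$ and $z=\sum_{x\in W}p_xx$, with all $p_x\in[\frac14,\frac34]$. Then $z$ is the sum of a nonempty proper subsequence of $W$.

PROOF: Identify $L(W)$ with $\mathbb Z^r$. For a linear form $\xi\in\mathbb R^r$ put

$$|\xi|=\max_{x\in W}|\xi(x)|,\qquad Q(\xi)=\sum_{x\in W}\xi(x)^2 .$$

Let $W'$ be as in the definition. By (3.1) and Lemma 2.1(b), $L(W')=L(W)$. By Cramer's rule, every term of $W$ has coordinates in $[-2,2]$ in a maximal basis of $W'$. Hence

$$|\xi|\le2r\max_{x\in W'}|\xi(x)|. \tag{3.3}$$

So more than $s$ terms have $|\xi(x)|\ge|\xi|/(2r)$, and

$$|\xi|\le2r\sqrt{Q(\xi)/s}. \tag{3.4}$$

Take independent $\epsilon_x\in\{0,1\}$ with means $p_x$, one for each term. Fourier inversion gives

$$P\Big(\sum\epsilon_xx=z\Big)=\int_{\mathbb R^r/\mathbb Z^r}\Phi(\xi)\,d\xi,$$

where

$$\Phi(\xi)=\prod_{x\in W}\phi_x(\xi(x)),\qquad\phi_x(t)=E\,e^{2\pi i(\epsilon_x-p_x)t}.$$

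Since $|\phi_x(t)|^2=1-4p_x(1-p_x)\sin^2\pi t$, we have $|\phi_x(t)|\le\exp(-\operatorname{dist}(t,\mathbb Z)^2)$.

Let $\Omega=\{\xi\in\mathbb R^r:Q(\xi)\le D^{1/20}\}$. By (3.4), $|\xi|\le2r\eta<\frac12$ on $\Omega$, so $\Omega$ embeds in the torus. We claim that off its image

$$|\Phi(\xi)|\le\exp(-D^{1/20}). \tag{3.5}$$

This is clear if more than $s$ terms have $\operatorname{dist}(\xi(x),\mathbb Z)>\eta$, because $s\eta^2=D^{1/20}$. Otherwise delete those terms to get $W'$. The linear form supplied by (3.2) is integral on $L(W')=\mathbb Z^r$. Subtract it from $\xi$. Then (3.3) gives $|\xi|<\frac12$, so $|\Phi(\xi)|\le e^{-Q(\xi)}$. As $\xi\notin\Omega$, this proves (3.5).

On $\Omega$ we have $\sum|\xi(x)|^3\le|\xi|\,Q(\xi)\le2rD^{-1/20}$. The expansion $\log\phi_x(t)=-2\pi^2p_x(1-p_x)t^2+O(|t|^3)$ therefore gives

$$\operatorname{Re}\Phi(\xi)\ge\tfrac12e^{-5Q(\xi)}\qquad\text{on }\Omega.$$

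By Lemma 2.2(a), $|W|\le D^2$. So $Q(\xi)\le1$ whenever $|\xi(b_i)|\le1/(rD)$ on a maximal basis $b_1,\dots,b_r$. These $\xi$ fill volume $(2/(rD))^r/\Delta(W)\ge D^{-2R-1}$. Altogether,

$$P\Big(\sum\epsilon_xx=z\Big)\ge\tfrac12e^{-5}D^{-2R-1}-\exp(-D^{1/20}).$$

Stability forces $|W|>s$. The chance that all the $\epsilon_x$ are equal is thus at most $2(3/4)^s$, which is smaller than this bound. □

**B. Taking a primitive sequence apart.** Let $V\subset\mathbb Z^d$ be a finite set which spans $\mathbb R^d$ and whose $d\times d$ minors are at most $D$ in absolute value. By Lemma 2.1, $|V|\le3^dD$, and every sequence with terms in $V$ has $\Delta\le D$.

A *box of order $m$* is a set

$$\{t_1v_1+\cdots+t_rv_r:\ t\in\Lambda\cap[-1,1]^r\}.$$

Here $r\le R$, the $v_i$ lie in $V$ and may be dependent, and $\Lambda$ is a lattice containing $\mathbb Z^r$ with index at most $m$. Such a box has at most $3^Rm$ points.

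There are at most $D^C$ boxes of order $2D$, since the dual of $\Lambda$ has a Hermite basis with entries in $[0,2D]$. By Lemma 2.1(a), if the terms of $S$ lie in $V$, a lift $W$ of rank at most $R$ projects into a box of order $\Delta(W)$.

PROPOSITION 3.3. Suppose the terms of $S$ lie in $V$, and put $I=\lceil\log_2D\rceil$. Then $S$ splits into subsequences $S_*,S_0,\dots,S_I$ such that $S_i$ lies in a box of order $2^i$, and

$$|S_*|\le D^{1/3},\qquad\sum_{i=0}^I2^i|S_i|\le CD.$$

PROOF: Start with $W=S$, and repeat the following two steps until $W$ is empty.

If $W$ is not stable, apply Lemma 3.1 and put the deleted terms of $S$ into $S_*$.

If $W$ is stable, make a *sweep*, as follows. By Lemma 3.2, the point $z$ of Lemma 2.3 lies outside the convex set $\{\sum p_xx:\frac14\le p_x\le\frac34\}$. Choose a separating linear form $\ell$, scaled so that $\max_W|\ell|=1$. Then

$$\tfrac14\sum_{x\in W}|\ell(x)|\le\ell\big(z-\tfrac12\sigma(W)\big)\le CD/\Delta(W). \tag{3.6}$$

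Delete terms one at a time, in decreasing order of $|\ell|$, until the rank falls. Give each deleted term $x$ a weight $w(x)$, equal to $\Delta$ of the current sequence just before $x$ is deleted. Lemma 2.1(c) shows that

$$w(x)\le R\,|\ell(x)|\,\Delta(W),$$

where $W$ is the sequence at the start of the sweep. By (3.6), one sweep assigns total weight at most $CD$.

The positive integer $\Delta(W)$ starts at most $D$ and never increases. So case (c) of Lemma 3.1 occurs at most $11$ times. The rank therefore never exceeds $R$, as the lemmas require, and it falls at most $R$ times.

In particular there are at most $R$ sweeps, and the total weight is at most $CD$. Lemma 3.1 is used at most $R+\log_2D+11$ times, which gives $|S_*|\le D^{1/3}$.

Let $S_i$ consist of the terms with $2^{i-1}<w\le2^i$. Just before the first of them is deleted, the current lift has $\Delta\le2^i$, and its projection contains them all. So they lie in a box of order $2^i$. Finally, $\sum2^i|S_i|$ is at most twice the total weight. □

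**C. Shape and number.** Let $p(m)$ be the number of partitions of $m$. Hardy and Ramanujan (1918) proved that $\log p(m)\sim\pi\sqrt{2m/3}$.

THEOREM 3.4. For each $d$ there is a constant $\gamma_d$ with the following property. Let $V\subset\mathbb Z^d$ be a finite set spanning $\mathbb R^d$, with all $d\times d$ minors at most $D$ in absolute value.

(a) If the different vectors in a primitive sequence from $V$ have multiplicities $\mu_1\ge\mu_2\ge\cdots$, then $\sum_jj\mu_j\le\gamma_dD$.

(b) There are at most $\exp(\gamma_d\sqrt D)$ primitive sequences from $V$.

PROOF: We may ignore the one-term sequence $(0)$. For bounded $D$ both claims follow from Lemma 2.2(a) and $|V|\le3^dD$. So let $D$ be large and apply Proposition 3.3.

List the points of the box for $S_0$, then the new points of the box for $S_1$, and so on. A term of $S_i$ has position at most $3^R2^{i+1}$ in this list. Replacing each term of $S\setminus S_*$ by its position gives a partition of an integer at most $CD$.

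The sequence $S$ is determined by the boxes, by $S_*$, and by this partition. The numbers of choices are at most $\exp(C\log^2D)$, $\exp(CD^{1/3}\log D)$ and $\exp(C\sqrt D)$ respectively. This proves (b).

For (a), note that $\sum j\mu_j$ is the least possible sum of positions, over all ways of listing the different vectors in $S$. The partition has $t\le C\sqrt D$ different parts. Renumber them $1,\dots,t$ in increasing order, which does not raise their sum. List the remaining vectors of $S_*$ after them. Restoring $S_*$ then adds at most $|S_*|(t+|S_*|)\le CD^{5/6}$. □

Taking $V=\{\pm T(x):x\in\mathcal X\}$ gives the result announced in the introduction.

COROLLARY 3.5. If $T$ is one-to-one, then (1.2) and (1.3) hold. In particular, a primitive move has $\mu_j\le2\gamma_dD/j^2$ and changes at most $\sqrt{2\gamma_dD}$ cells.

REMARKS: 1. The hypothesis on $T$ is needed. If $T$ equals $1$ on $D$ cells and $D$ on one further cell, a primitive move changes all $D+1$ cells.

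2. Theorem 3.4 extends the support bound used for knapsack problems to any fixed number of equations. Consider a feasible integer program

$$\max\{c\cdot y:\ Ay=b,\ 0\le y\le u\},$$

with integer $A,b,u$, where $A$ has $d$ independent rows and largest absolute $d\times d$ minor $D$. Let $y^*$ be an optimal vertex of the linear relaxation. Then some optimal integer solution differs from $y^*$ only in coordinates belonging to $C\sqrt D$ different column vectors.

To see this, follow the exchange argument in Eisenbrand and Weismantel (2020). Take an optimal $y$ nearest to $y^*$ in $\ell^1$, and round $y-y^*$ toward zero to get $f$. A nonempty zero-sum subsequence of $S_f$ would give a move $h$ with $y^*+h$ and $y-h$ both feasible. Then $y-h$ would be a nearer optimal solution. So $S_f$ is zero-free. Its sum is a combination of at most $d$ columns, with coefficients in $[-1,1]$. Append the negative of this sum and apply Theorem 3.4 with $dD$ in place of $D$.

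**4. Logistic Regression.**

Let a binary response be observed with a covariate vector in the grid

$$\mathcal A=\{0,\dots,m_1\}\times\cdots\times\{0,\dots,m_k\},$$

and suppose its log odds are an affine function of the covariates. A move is determined by the change $f(z)$ in the number of successes at each $z\in\mathcal A$.

The minimal Markov basis is unique. It consists of exactly those $f$ which are primitive for $T(z)=(1,z)$; see Sturmfels (1996, Theorem 7.1). As before, $\mu_1\ge\mu_2\ge\cdots$ are the values $|f(z)|$.

THEOREM 4.1. Let $M=m_1m_2\cdots m_k\ge2$. For a constant $c_k$ depending only on $k$, the following hold.

(a) The minimal Markov basis has at least $p(M)-1$ and at most $\exp(c_k\sqrt M)$ moves.

(b) Each of these moves has $\sum j\mu_j\le c_kM$. Conversely, given integers $\nu_1\ge\nu_2\ge\cdots\ge0$ with $\sum j\nu_j\le M$, one of them has $\mu_j\ge\nu_j$ for all $j$.

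PROOF: Here $D\le k!\,M$, so the upper bounds follow from Corollary 3.5.

The lower bounds use the classical link between partitions of $M$ and zero sums modulo $M$; see Dixmier, Erdős and Nicolas (1987). Take the grid points

$$b_0=0,\qquad b_i=m_ie_i+e_{i+1}\quad(1\le i<k),\qquad b_k=m_ke_k,$$

and let $L$ be the group they generate. The quotient $\mathbb Z^k/L$ has order $M$. It is generated by $e_1$, since $e_{i+1}\equiv-m_ie_i$. Reducing the coordinates in turn shows that every class meets $\mathcal A$. For $1\le a<M$, choose $z_a\in\mathcal A$ in the class of $ae_1$.

Consider a partition of $M$ with at least two parts, of which $\lambda_a$ equal $a$. Then $\sum\lambda_az_a\in L$, so there are unique integers $t_i$ with

$$\sum_a\lambda_a(1,z_a)=\sum_{i=0}^kt_i(1,b_i).$$

This gives a move with $f(z_a)=\lambda_a$ and $f(b_i)=-t_i$.

Let $h$ be a move with $h^\pm\le f^\pm$. Then $\sum a\,h(z_a)$ is a multiple of $M$ in $[0,M]$. So $h$ agrees with $0$ or with $f$ on the $z_a$. It then does so everywhere, because the vectors $(1,b_i)$ are independent. Thus $f$ is primitive, and we have found $p(M)-1$ different moves.

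For the converse in (b), take $\nu_j$ parts equal to $j$ for each $j$, and add parts equal to $1$ until the sum is $M$. □

**5. Multinomial Response.**

**A. One covariate.** Let the response take $J$ values and let the covariate lie in $\{1,\dots,n\}$. The data form a $J\times n$ table $g$. The logistic model fixes the column sums, together with $\sum_ig(j,i)\,(1,i)$ for each row $j$. This is the example in Section 5C of Diaconis and Sturmfels (1998).

For $J=2$ and $n\ge3$, the largest degree needed is $2(n-1)$. Equivalently, this is the greatest length of a primitive sequence of vectors $\pm(1,i)$ with $1\le i\le n$ (Diaconis, Graham and Sturmfels 1996). We show that the orders of growth in $n$ are the same for every fixed $J$.

THEOREM 5.1. Let $J\ge2$ and $n\ge3$. For an absolute constant $c$, every minimal Markov basis of this model has the following properties.

(a) Its largest degree lies between $2(n-1)$ and $10J(J-1)(n-1)$.

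(b) Each of its moves changes at most $cJ^2\sqrt n$ cells.

(c) It has at least $p(n-1)-1$ and at most $\exp(cJ^2\sqrt n)$ moves.

PROOF: A table supported on two rows has the same fiber as in the binary model. So every Markov basis contains the binary one, which gives the lower bounds.

Now let $f$ belong to a minimal Markov basis. Then

(5.1) no table in the fiber of $f^-$ shares an occupied cell with $f^-$ and also shares one with $f^+$.

Indeed, by removing a common subject, we could join such a table to each of $f^-$ and $f^+$ through a fiber with fewer subjects. These paths cannot use $f$, so $f$ would be redundant.

View $f$ as acting on $\deg f$ subjects. Each keeps its level and passes from its row in $f^-$ to a different row in $f^+$. Fix a row $k$. Form a sequence $S^k$ with a term $(1,i)$ for each subject of level $i$ entering row $k$, and a term $-(1,i)$ for each one leaving. Its sum is zero.

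Color each term by its sign and by the other row involved. There are $2(J-1)$ colors. For a color $a$, let $U_a$ consist of the terms of color $a$ together with all terms of the opposite sign. We first show that

(5.2) every proper subsequence of $U_a$ is zero-free.

Replacing $f$ by $-f$ if necessary, suppose color $a$ marks subjects who enter from row $j$. A nonempty zero sum in $U_a$ consists of a set $P$ of such subjects and a set $P'$ of subjects who leave row $k$. These sets have the same size and the same sum of levels.

In the table $f^-$, move $P$ to row $k$ and $P'$ to row $j$. The result lies in the same fiber, and it shares a cell with $f^+$ through $P$. If the zero sum is a proper subsequence of $U_a$, some subject has not moved, so the result also shares a cell with $f^-$. This contradicts (5.1), and (5.2) follows.

Let $B$ be the convex hull of all the vectors $\pm(1,i)$. The next step is to show that

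(5.3) $S^k$ splits into subsequences $S_a\subseteq U_a$, one for each color, with $\sigma(S_a)\in4B$.

Consider the cone of nonnegative weights $(p_x)$ on the terms of $S^k$ with $\sum p_xx=0$. The terms lie in a plane, so an extreme ray is supported on at most three terms. Both signs occur among them, so one sign occurs exactly once. Hence each extreme ray is supported in some $U_a$. Decomposing the all-ones vector into extreme rays gives weights $p^a_x\ge0$, with $p^a$ supported on $U_a$, such that

$$\sum_ap^a_x=1\ \text{ for each term }x,\qquad\sum_xp^a_x\,x=0\ \text{ for each color }a.$$

We round these weights by the method of Beck and Fiala (1981). Call a weight *free* if it lies strictly between $0$ and $1$. Keep the equation for every term. Keep the two equations for a color as long as that color has at least five free weights.

Suppose $F>0$ weights are free. A term with one free weight has at least two, so at most $F/2+2F/5<F$ of the kept equations involve free weights. We can therefore vary the free weights, preserving the kept equations, until one more reaches $0$ or $1$. Repeat until none is free.

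Once the equations of a color are dropped, at most four of its weights change, each by less than $1$. Taking $S_a$ to be the terms with final weight $p^a_x=1$ proves (5.3).

By (5.2), each $S_a$ is primitive or zero-free. In the second case write

$$-\sigma(S_a)=\alpha(1,y)-\beta(1,y'),$$

with real $\alpha,\beta\ge0$, $\alpha+\beta\le4$ and $y,y'\in[1,n]$. Since $\alpha-\beta$ is an integer, this integer vector is a sum of $\lceil\alpha\rceil$ vectors $(1,i)$ and $\lceil\beta\rceil$ vectors $-(1,i)$. These are at most five vectors in all.

Append them to $S_a$ and split the result into primitive sequences. Each of these contains an appended term, so there are at most five. Thus $|S_a|\le10(n-1)$ in both cases, and

$$\deg f=\tfrac12\sum_k|S^k|\le10J(J-1)(n-1).$$

Finally, each nonempty $S_a$ becomes a primitive sequence from $V=4B\cap\mathbb Z^2$ when at most one term is appended. The minors of $V$ are at most $16(n-1)$. By Theorem 3.4, $S_a$ contains $O(\sqrt n)$ different vectors and has $\exp O(\sqrt n)$ possible values. The move $f$ is determined by $2J(J-1)$ such sequences. This proves (b) and (c). □

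REMARK: The fiber walks in Section 2C of Diaconis and Sturmfels (1998) need only a bound on the degree to be connected. Part (a) supplies an explicit one for this model.

**B. Gröbner bases and two covariates.** The linear bound in Theorem 5.1 fails for some term orders. It also fails for Markov bases once there is a second covariate.

PROPOSITION 5.2. Fix $J\ge3$. There is a constant $c_J>0$ such that the following hold for all large $n$.

(a) With one covariate in $\{1,\dots,n\}$, some reduced Gröbner basis has a move of degree at least $c_Jn^{J-1}$.

(b) With covariates $z\in\{-n,\dots,n\}^2$ and row statistics $\sum_zg(j,z)(1,z)$, every Markov basis has a move of degree at least $c_Jn^J$.

PROOF: Number the rows modulo $J$. In both constructions, each covariate value in use is confined to two consecutive rows. Let $v_j$ be the net total of the vectors $(1,z)$ passing from row $j$ to row $j+1$. The row statistics are preserved exactly when all the $v_j$ are equal.

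For (a), choose primes $\delta_1<\cdots<\delta_{J-1}$ in $[n/4,n/2]$. Confine level $1$ to rows $J$ and $1$. For $1\le j<J$, confine levels $1+j$ and $1+j+\delta_j$ to rows $j$ and $j+1$. Use no other cells.

A move on these cells has $v_J=m(1,1)$ for an integer $m$. The equation $v_j=v_J$ forces $m(j+\delta_j)/\delta_j$ subjects forward at the lower level, and $mj/\delta_j$ back at the higher. These numbers are integers exactly when $\delta_j$ divides $m$.

So all such moves are multiples of a single one, whose degree is at least $\prod\delta_j$. This move has minimal support. It therefore occurs in a reduced Gröbner basis, by Sturmfels (1996, Proposition 4.11).

For (b), fix a convex lattice polygon with vertices $w_1,\dots,w_J$ in cyclic order. Let $u_j$ be an integer outer normal to the edge $w_jw_{j+1}$. Choose different primes $\delta_1,\dots,\delta_J$ of order $n$ such that each $(1+\delta_j)u_j$ lies in the grid. Put $m=\prod\delta_j$.

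Form a table as follows. For each $j$, put $(1+\delta_j)m/\delta_j$ subjects with covariate $u_j$ in row $j$, and $m/\delta_j$ subjects with covariate $(1+\delta_j)u_j$ in row $j+1$.

Give a subject with covariate $z$ in row $k$ the score $w_k\cdot z$. The total score is constant on the fiber, and our table gives every subject its largest possible score. So throughout the fiber, subjects on the ray through $u_j$ stay in rows $j$ and $j+1$.

Suppose that $a_j$ subjects at $u_j$ and $b_j$ subjects at $(1+\delta_j)u_j$ change rows. Then

$$v_j=\big(a_j-b_j,\ (a_j-(1+\delta_j)b_j)\,u_j\big).$$

Consecutive normals are independent. Equality of the $v_j$ thus means that $a_j=(1+\delta_j)b_j$ for all $j$, and that $\delta_jb_j$ does not depend on $j$. This common value is a multiple of $m$ in $[0,m]$. Hence either no subject moves or every subject does.

The fiber therefore consists of two tables with disjoint supports. Their difference has degree greater than $m$, and it belongs to every Markov basis. □
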